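\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\N}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\les}{\lesssim}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_K}
\allowdisplaybreaks

\begin{document}
\title{Sharp Learning Rates for Robust Kernel-based Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distribution regression, each of $n$ input distributions is seen only through a bag of $d$ points. Yu, Ho and Zhou introduced a robust distribution regression (RDR) scheme with a possibly non-convex loss of scale $\sigma$. In their error bound, the contributions of $d$ and $\sigma$ are multiplied by negative powers of the regularization parameter. We remove these factors. For a characteristic embedding and every regularity index $r\in(0,1]$, RDR (truncated if $r<1/2$) has error of order $n^{-r/(2r+\beta)}+d^{-\alpha\min\{r,1/2\}}+\sigma^{-2p}$. Here $\beta$, $\alpha$ and $p$ describe the capacity, the H\"older continuity of the kernel and the loss. All three terms are sharp, and the first two are minimax lower bounds for arbitrary estimators. For the Gaussian kernel on mean embeddings, with $r\in[1/2,1]$ and $\beta<1$, we use a bias correction to show that bags of size $n^{(1-\beta)/(2r+\beta)}$ suffice for the one-stage rate, and we prove that this size is necessary.
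\end{abstract}

\section{Introduction}
Many data sets attach one response to a whole group of measurements. Distribution regression (DR) models such a group as a sample from an unobserved probability measure on a compact metric space $\bar X$ (\cite{szabo}, \cite{fang}). In the first stage, pairs $(x_i,y_i)$, $1\le i\le n$, are drawn independently from a meta distribution, where $x_i$ is a Borel probability measure on $\bar X$ and $y_i\in\mathbb R$. In the second stage, conditionally on these pairs, independent points $x_{i,1},\dots,x_{i,d}$ are drawn from each $x_i$. They form the $i$-th \emph{bag}. The learner receives $\hat D=\{(\{x_{i,s}\}_{s=1}^d,y_i)\}_{i=1}^n$.

Let $k$ be a Mercer kernel on $\bar X$ with reproducing kernel Hilbert space (RKHS) $H$. The \emph{mean embeddings} $\mu_x=\int k(\cdot,v)\,dx(v)$ of all probability measures form a compact convex set $X_\mu\subset H$. The kernel $k$ is \emph{characteristic} if $x\mapsto\mu_x$ is injective. Let $\rho$ be the law of $(\mu_x,y)$. The target is the regression function $f_\rho(\mu_x)=\E[y|\mu_x]$, and errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_{X_\mu}}$, where $\rho_{X_\mu}$ is the law of $\mu_x$.

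Fix a Mercer kernel $K$ on $X_\mu$ with RKHS $(\HK,\|\cdot\|_K)$, and put $\hat u_i=\frac1d\sum_{s=1}^dk(\cdot,x_{i,s})$. The robust distribution regression (RDR) scheme of Yu, Ho and Zhou \cite{yhz} is
\begin{equation}\label{alg}
\hat f=f^\sigma_{\hat D,\la}\in\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n l_\sigma\big(f(\hat u_i)-y_i\big)+\la\|f\|_K^2\Big\},\qquad l_\sigma(t)=\sigma^2V\Big(\frac{t^2}{\sigma^2}\Big),
\end{equation}
with a windowing function $V$ and a scaling parameter $\sigma$. The loss need not be convex, and $\hat f$ denotes any measurable choice of global minimizer. Least squares DR is the case $V(s)=s$.

Large bags are expensive, and a large $\sigma$ makes the loss nearly quadratic and hence less robust. Our aim is to find how small $d$ and $\sigma$ can be without loss of accuracy. The contributions are as follows. (i) We improve the main theorem of \cite{yhz} in its dependence on $d$ and $\sigma$ and, for $r<1/2$ and after truncation, on $n$. The improvement in $d$ applies to least squares DR as well. (ii) We prove matching lower bounds under the same assumptions. (iii) For smooth kernels we reduce $d$ further, and we determine the exact order of the bag size needed for the Gaussian kernel.

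\section{Main results}
Our assumptions are those of \cite{yhz}. Let $|y|\le M$ almost surely, $B_k=\sup_vk(v,v)$, $\kappa^2=\sup_uK(u,u)$ and $K_u=K(u,\cdot)$. For some $\alpha\in(0,1]$ and $L>0$, assume
\begin{equation}\label{hold}
\|K_u-K_{u'}\|_K\le L\|u-u'\|_H^\alpha,\qquad u,u'\in X_\mu .
\end{equation}
Let $L_Kf=\int K_uf(u)\,d\rho_{X_\mu}(u)$ and $\N(\la)=\mathrm{Tr}((\la I+L_K)^{-1}L_K)$. The \emph{regularity} and \emph{capacity} conditions are
\begin{equation}\label{reg}
f_\rho=L_K^rg_\rho\ \text{ with } g_\rho\in L^2_{\rho_{X_\mu}},\qquad \N(\la)\le\mathcal C_0\la^{-\beta}\ \text{ for all }\la>0,
\end{equation}
where $r,\beta\in(0,1]$. Regularity with $r>1$ implies regularity with $r=1$, and the rates then saturate at $r=1$, as in \cite{yhz}. We write $\bar r=\min\{r,1/2\}$. The function $V$ is differentiable on $[0,\infty)$, normalized by $V(0)=0$, and for some $p>0$ it satisfies
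\begin{equation}\label{win}
0\le V'(s)\le C_V,\qquad |V'(s)-1|\le c_ps^p,\qquad s\ge0 .
\end{equation}

Finally, let $\eta\in[0,1]$ be any number with
\[
\E\big(\E[y|x]-f_\rho(\mu_x)\big)^2\le M^2\eta^2 .
\]
The value $\eta=1$ is always allowed. We may take $\eta=0$ whenever the mean response depends on $x$ only through $\mu_x$, \emph{in particular whenever $k$ is characteristic}.

The notation $A\les B$ means $A\le CB$, where $C$ depends only on the constants in the assumptions and on $\|g_\rho\|_\rho$. It never depends on $n,d,\la,\sigma$ or $\eta$. Let $\pi f=\max\{-M,\min\{f,M\}\}$, and set
\[
\bar f=\hat f\ \text{ if } r\ge\tfrac12,\qquad \bar f=\pi\hat f\ \text{ if } r<\tfrac12,\qquad
\la_*=\max\Big\{n^{-\frac1{2r+\beta}},\ d^{-\alpha},\ \sigma^{-\frac{2p}r},\ (\eta^2d^{-\alpha})^{\frac1{2r+1}}\Big\}.
\]

\begin{thm}\label{main}
Assume \eqref{hold}--\eqref{win}. For all $n,d\ge1$ and $\sigma\ge1$, the choice $\la=\la_*$ gives, when $\eta=0$,
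\begin{equation}\label{rate}
\E\|\bar f-f_\rho\|_\rho\les n^{-\frac r{2r+\beta}}+d^{-\alpha\min\{r,\frac12\}}+\sigma^{-2p}.
\end{equation}
When $\eta>0$, the same bound holds with the additional term $(\eta^2d^{-\alpha})^{r/(2r+1)}$.
\end{thm}

\begin{cor}\label{cor1}
Under the same conditions, let $\eta=0$, $\la=n^{-1/(2r+\beta)}$ and
\begin{equation}\label{thr}
d\ge n^{\frac{\max\{1,2r\}}{\alpha(2r+\beta)}},\qquad \sigma\ge n^{\frac r{2p(2r+\beta)}} .
\end{equation}
Then $\E\|\bar f-f_\rho\|_\rho\les n^{-r/(2r+\beta)}$.
\end{cor}

For $r\in[1/2,1]$, Theorem 1 and Corollary 1 of \cite{yhz} reach this rate with
\[
d=n^{\frac{2r+1}{\alpha(2r+\beta)}},\qquad \sigma\ge n^{\frac{p+1+r}{2p(2r+\beta)}} .
\]
Theorem \ref{main} with $\eta=1$ recovers their $d$, together with the smaller $\sigma$ of \eqref{thr}. For $r<1/2$, reference \cite{yhz} obtains the slower rate $n^{-r/(1+\beta)}$, without truncation. Section \ref{low} also improves that untruncated statement.

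The exponent $2r+1$ in the bag size goes back to Szab\'o et al.\ \cite{szabo}. It reappears in \cite{fang} and \cite{mucke}, and \cite{mao} needs at least as many points. The recent bounds in \cite{wang} and \cite{kim} still divide the second-stage error by a power of $\la$ or by an eigengap. The best earlier bag size we know is due to Bachoc et al.\ \cite{bachoc} and concerns the Gaussian kernel; we return to it below. The condition on $\sigma$ in \cite{yhz} also occurs for one-stage robust gradient descent (\cite{ghs}, \cite{meng}). Our use of truncation for $r<1/2$ follows the one-stage theory of Steinwart, Hush and Scovel \cite{shs}.

Our second result shows that no term of \eqref{rate} can be reduced. Given $(\bar X,k,K)$, let $\mathcal P$ be the set of meta distributions with $M=1$ and $\eta=0$ that satisfy \eqref{reg} with $\|g_\rho\|_\rho\le1$ and $\mathcal C_0=4$. Put
\[
\mathfrak R_{n,d}=\inf_{F}\sup_{\mathcal P}\E\|F_{\hat D}-f_\rho\|_\rho ,
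\]
where $F$ ranges over all estimators, with values not necessarily in $\HK$. Call $(\bar X,k,K)$ \emph{admissible} if $k$ is characteristic, $B_k\le1$, $\kappa\le2$, and \eqref{hold} holds with $L=2$.

\begin{thm}\label{lower}
Let $r,\alpha,\beta\in(0,1]$. Parts (a) and (b) hold with an absolute constant $c>0$.
\begin{enumerate}
\item[(a)] For every $n$ there is an admissible triple with $\mathfrak R_{n,d}\ge cn^{-r/(2r+\beta)}$ for all $d$.
\item[(b)] For every nonincreasing sequence $\omega_d\in(0,1]$ tending to zero, there is an admissible triple with
\[
\mathfrak R_{n,d}\ge c\,(\omega_d/d)^{\alpha\min\{r,1/2\}}\qquad\text{for all }n\text{ and }d .
\]
\item[(c)] Suppose that \eqref{win} holds and $V'(s)=1-a_Vs^p+o(s^p)$ as $s\to0$, with $a_V\ne0$. Let $K\equiv1$. There are a member of $\mathcal P$ and constants $c_V',\sigma_0>0$ such that $\E\|\bar f-f_\rho\|_\rho\ge c_V'\sigma^{-2p}$ for all $n$, $d$, $\la>0$ and $\sigma\ge\sigma_0$.
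\end{enumerate}
\end{thm}

For any given $d$ we may choose the sequence with $\omega_d=1$. Theorems \ref{main} and \ref{lower} therefore yield
\[
\sup_{\text{admissible}}\mathfrak R_{n,d}\asymp n^{-\frac r{2r+\beta}}+d^{-\alpha\min\{r,\frac12\}}\qquad\text{for all }n,d\ge1 .
\]
A single pair of kernels attains the second term for all $d$, up to an arbitrarily slowly decaying factor. Part (c) covers the Welsch and Cauchy losses ($p=1$) and the Fair loss ($p=1/2$). For these losses, neither condition in \eqref{thr} can be weakened in order. Part (a) is a version of the classical one-stage bound \cite{cdv}, included for completeness. We know of no earlier bound like (b).

The kernels in (b) are rough, and smooth kernels allow smaller bags. For an integer $m\ge2$, call $K$ \emph{$m$-smooth} if $u\mapsto K_u$ extends to a $C^m$ map $\Phi:H\to\HK$ whose derivatives of orders $1,\dots,m$ have norm at most $L$ on $X_\mu$. Then \eqref{hold} holds with $\alpha=1$.

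The Gaussian kernel $K(u,u')=\exp(-\gamma\|u-u'\|_H^2)$ is $m$-smooth for every $m$. Indeed, if $G$ is an isonormal Gaussian process on $H$, then $u\mapsto e^{i\sqrt{2\gamma}\,G(u)}$ is an $L^2$-valued feature map for $K$. It has bounded derivatives of every order, because $\E|G(h)|^j=C_j\|h\|_H^j$. The map $\Phi$ is its image under a linear contraction.

For an $m$-smooth kernel and $d\ge2m$, we also consider a bias-corrected least squares estimator. Take $2m$ disjoint sub-bags of size $\lfloor d/(2m)\rfloor$ from bag $i$. With $v_0,\dots,v_{m-1}$ the empirical mean embeddings of the first $m$ of them, put
\[
\Psi_i=\sum_{j=0}^{m-1}\frac1{j!}\Phi^{(j)}(v_0)[v_1-v_0,\dots,v_j-v_0].
\]
Define $\Psi_i'$ in the same way from the other $m$ sub-bags, and set
\begin{equation}\label{corr}
S=\frac1{2n}\sum_{i=1}^n(\Psi_i\otimes\Psi_i'+\Psi_i'\otimes\Psi_i),\qquad \tilde f=(\la I+S_+)^{-1}\frac1n\sum_{i=1}^ny_i\Psi_i .
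\end{equation}
Here $S=S_+-S_-$ is the decomposition into positive and negative parts. The Taylor expansion with sample splitting is taken from Koltchinskii and Li \cite{kl}. Multiplying independent replicates is a classical device in measurement error models \cite{carroll}.

\begin{thm}\label{smooth}
Assume \eqref{reg} with $r\in[1/2,1]$, and let $\eta=0$.
\begin{enumerate}
\item[(a)] If $K$ is $2$-smooth, \eqref{win} holds, $\sigma\ge1$ and $\la=\max\{\la_*,d^{-2/(2r+1)}\}$, then RDR satisfies
\[
\E\|\hat f-f_\rho\|_\rho\les n^{-\frac r{2r+\beta}}+d^{-\frac{2r}{2r+1}}+\sigma^{-2p}.
\]
\item[(b)] If $K$ is $m$-smooth, $d\ge2m$ and $\la=\max\{n^{-1/(2r+\beta)},(nd)^{-1/(2r+1)},d^{-m}\}$, then
\[
\E\|\tilde f-f_\rho\|_\rho\les n^{-\frac r{2r+\beta}}+(nd)^{-\frac r{2r+1}}+d^{-\frac m2}.
\]
\item[(c)] If $K$ is Gaussian and $k$ is any nonconstant Mercer kernel, then $\mathfrak R_{n,d}\ge c(nd)^{-r/(2r+1)}$ for all $n,d$, with $c=c(k,\gamma,r)>0$.
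\end{enumerate}
\end{thm}

\begin{cor}\label{cor2}
Let $K$ be Gaussian, $k$ nonconstant, $r\in[1/2,1]$ and $\beta\in(0,1)$. Then $\mathfrak R_{n,d_n}=O(n^{-r/(2r+\beta)})$ if and only if $\liminf_{n}d_n\,n^{-(1-\beta)/(2r+\beta)}>0$.
\end{cor}

For the Gaussian kernel, Bachoc et al.\ \cite[Theorem 3.4]{bachoc} exploited the unbiasedness of the empirical embedding, an idea that we use in (a). Their second-stage bound contains the term $(\la d)^{-1}$, which matches the one-stage rate when $d\asymp n^{(1+r)/(2r+\beta)}$. Writing $d=n^{\theta/(2r+\beta)}$, the bag sizes for this kernel compare as follows.
\begin{center}
\begin{tabular}{l|ccccc}
 & \cite{szabo,fang,yhz} & \cite{bachoc} & Corollary \ref{cor1} & Theorem \ref{smooth}(a) & Corollary \ref{cor2}\\ \hline
$\theta$ & $2r+1$ & $\ge r+1$ & $2r$ & $r+\frac12$ & $1-\beta$\\
$d$ for $r=\frac34$, $\beta=\frac12$ & $n^{5/4}$ & $\ge n^{7/8}$ & $n^{3/4}$ & $n^{5/8}$ & $n^{1/4}$
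\end{tabular}
\end{center}

\section{Sampling operator}
The analysis in \cite{yhz} compares $\hat f$ with an estimator trained on the unobserved embeddings. We instead treat $(\hat u_i,y_i)$ as an i.i.d.\ sample in its own right, and compare the two stages through quadratic forms.

Let $(x,y,\hat u)$ be a generic copy of $(x_i,y_i,\hat u_i)$. For a function $g$ of this triple, $\PP g$ denotes its mean and $\PP_ng$ its sample average. Put
\[
u=\mu_x,\qquad \ve=y-f_\rho(u),\qquad \Delta=K_{\hat u}-K_u,\qquad \delta^2=\E\|\Delta\|_K^2,\qquad b^2=\E\big\|\E[\Delta|x]\big\|_K^2 .
\]
Since $\E[\|\hat u-u\|_H^2|x]\le B_k/d$, Jensen's inequality and \eqref{hold} give
\begin{equation}\label{del}
b\le\delta\le L(B_k/d)^{\alpha/2},\qquad \|h(\hat u)-h(u)\|_{L^2}\le\delta\|h\|_K\quad(h\in\HK).
\end{equation}
Unless stated otherwise, we assume $\sigma\ge1$ and $\la_*\le\la\le1$. Then
\begin{equation}\label{st}
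\la^{-\beta}/n\le\la^{2r},\qquad \delta^2\les\la,\qquad \sigma^{-2p}\le\la^r,\qquad \eta\delta\les\la^{r+\frac12}.
\end{equation}

The second-stage sampling operator is $\hat S_Df=(f(\hat u_i))_{i=1}^n$. Its adjoint for the normalized inner product on $\mathbb R^n$ is $\hat S_D^T\mathbf c=\frac1n\sum_ic_iK_{\hat u_i}$. Let $L_{K,\hat D}=\hat S_D^T\hat S_D$, whose mean is $\hat L_K=\E[K_{\hat u}\otimes K_{\hat u}]$. On $\HK$ we have $L_K=\E[K_u\otimes K_u]$, and we write
\[
A=\la I+L_K,\qquad \|h\|_\la^2=\ip{h}{Ah}=\|h\|_\rho^2+\la\|h\|_K^2 .
\]

\begin{lem}\label{two}
For $h\in\HK$ and $F\in\{h,\pi h\}$,
\[
\|h\|_\la^2\les\ip{h}{(\la I+\hat L_K)h},\qquad \E\|A^{-\frac12}K_{\hat u}\|_K^2\les\la^{-\beta},\qquad |\E[\ve F(\hat u)]|\les\la^{r+\frac12}\|h\|_K .
\]
\end{lem}
\begin{proof}
By \eqref{del}, $\|h\|_\rho^2\le2\ip{h}{\hat L_Kh}+2\delta^2\|h\|_K^2$. Also $\E\|A^{-1/2}K_{\hat u}\|_K^2\le2\N(\la)+2\delta^2/\la$. Finally, $\E[\ve F(u)]=0$, and $y$ and $\hat u$ are independent given $x$. Since $\pi$ is $1$-Lipschitz,
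\[
|\E[\ve F(\hat u)]|=\big|\E\big[\E[\ve|x]\,(F(\hat u)-F(u))\big]\big|\le M\eta\delta\|h\|_K .
\]
Now apply \eqref{st} to each of the three bounds.
\end{proof}

We use two standard concentration results. The first is Rosenthal's inequality in Hilbert space \cite[Theorem 4.1]{pinelis}. If $\xi_i$ are i.i.d.\ with $\|\xi_i\|\le B$ and $\E\|\xi_i\|^2\le w^2$, then for $\nu\ge2$,
\begin{equation}\label{ros}
\Big(\E\Big\|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Big\|^\nu\Big)^{1/\nu}\le C_\nu\Big(\frac w{\sqrt n}+\frac Bn\Big).
\end{equation}
The second is Talagrand's inequality in the form of \cite[Theorem 2.1]{bbm}. Let $\mathcal G$ be a class, separable in the uniform norm, with $|g|\le B$ and $\PP g^2\le w^2$ for $g\in\mathcal G$. With probability at least $1-e^{-t}$,
\begin{equation}\label{tal}
\sup_{g\in\mathcal G}(\PP-\PP_n)g\le4\,\E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varsigma_i\,g(x_i,y_i,\hat u_i)+w\sqrt{\frac{2t}n}+\frac{8Bt}{3n},
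\end{equation}
where the $\varsigma_i$ are independent random signs. Below, constants in bounds on $\nu$-th moments may depend on $\nu$.

\section{Key analysis and error decomposition}
The argument has two steps. Global minimality first controls $\pi\hat f$ and $\|\hat f\|_K$, without any convexity. For $r\ge1/2$ this shows that the residuals have bounded moments. The first-order condition then gives the sharp rate.

\subsection{Basic representations and bounds}
By \eqref{win}, $l_\sigma$ is even and nondecreasing in $|t|$, and
\begin{equation}\label{der}
|l_\sigma'(t)|\le2C_V|t|,\qquad |l_\sigma'(t)-2t|\le2c_p\sigma^{-2p}|t|^{2p+1}.
\end{equation}
Comparing a robust loss with the squared loss is a familiar step (see \cite{feng}). We need a version whose error is proportional to the increment.

\begin{lem}\label{loss}
Let $|t|\le2M$ and $\Gamma(t,a)=l_\sigma(t+a)-l_\sigma(t)-2ta$. Then $|\Gamma(t,a)-a^2|\les\sigma^{-2p}|a|$ for $|a|\le2M$, and $\Gamma(t,a)\les a^2+\sigma^{-4p}$ for all $a\in\mathbb R$.
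\end{lem}
\begin{proof}
For $|a|\le2M$, integrate the second bound in \eqref{der} from $t$ to $t+a$, and use $2\sigma^{-2p}|a|\le a^2+\sigma^{-4p}$. For $|a|>2M\ge|t|$, we have $\Gamma(t,a)\le C_V(t+a)^2+2|ta|\le(4C_V+2)a^2$.
\end{proof}

As in \cite[Lemma 2]{yhz}, the first-order condition for \eqref{alg} reads
\begin{equation}\label{foc}
(\la I+L_{K,\hat D})\hat f=\hat S_D^T\mathbf y-\hat S_D^T\mathbf e,\qquad |e_i|\le c_p\sigma^{-2p}(\kappa\|\hat f\|_K+M)^{2p+1},
\end{equation}
where $e_i=\frac12l_\sigma'(t_i)-t_i$ and $t_i=\hat f(\hat u_i)-y_i$.

Let $f_\la=(\la I+L_K)^{-1}L_Kf_\rho$ and $a_\la=f_\la(\hat u)-f_\rho(u)$. The spectral theorem and \eqref{reg} give the first two of the bounds
\begin{equation}\label{app}
\|f_\la-f_\rho\|_\rho\les\la^r,\qquad \|f_\la\|_K\les\la^{\bar r-\frac12},\qquad \PP a_\la^2\les\la^{2\bar r}.
\end{equation}
The third follows from them by \eqref{del} and \eqref{st}.

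The next lemma plays the role of the second order decomposition of \cite{lgz}, but allows indefinite operators. It holds for every $\la>0$.

\begin{lem}\label{inv}
Let $T,\bar T$ be bounded self-adjoint operators on $\HK$ with $\bar T\ge0$ and $\|h\|_\la^2\les\ip{h}{(\la I+\bar T)h}$ for all $h$. Put $\DD=\|A^{-1/2}(T-\bar T)\|$. Then
\[
\|A^{\frac12}(\la I+T_+)^{-\frac12}\|\les1+\DD/\sqrt\la,\qquad \|T_-\|\les\DD^2+\sqrt\la\,\DD .
\]
\end{lem}
\begin{proof}
We have $|\ip{h}{(T-\bar T)h}|\le\DD\|h\|_\la\|h\|_K$. Let $z^2=\ip{h}{(\la I+T_+)h}\ge\la\|h\|_K^2$. Since $T\le T_+$, we get $\|h\|_\la^2\les z^2+\DD\|h\|_\la z/\sqrt\la$. Hence $\|h\|_\la\les(1+\DD/\sqrt\la)z$, which is the first claim. For the second, let $\|h\|_K=1$ and $w^2=\ip{h}{\bar Th}$. Then
\[
-\ip{h}{Th}\le-w^2+C\DD(w+\sqrt\la)\le C^2\DD^2/4+C\sqrt\la\,\DD.\qedhere
\]
\end{proof}

\subsection{Basic decomposition and expected bounds}
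For $f\in\HK$ define
\[
a_f=\pi f(\hat u)-f_\rho(u),\qquad g_f=l_\sigma(\pi f(\hat u)-y)-l_\sigma(\ve),\qquad R(f)^2=\PP a_f^2+\la\|f\|_K^2 .
\]
The loss is $4C_VM$-Lipschitz on $[-2M,2M]$, so $|g_f|\les|a_f|\le2M$.

\begin{lem}\label{cover}
For $s>0$, the set $\{\|f\|_K\le s/\sqrt\la\}$ is covered by $J$ balls of $\|\cdot\|_\la$-radius $3s$, where $\log J\le\mathcal C_0\la^{-\beta}/\beta$.
\end{lem}
\begin{proof}
This is the usual volume argument. By scaling, take $s=\sqrt\la$. Let $\tau_j$ be the eigenvalues of $L_K$ on $\HK$, and let $\Pi$ project onto the eigenvectors with $\tau_j>\la$. Give the range of $\Pi$ the Euclidean norm $\la^{-1/2}\|\cdot\|_\rho$. The projection of the unit ball of $\HK$ is then an ellipsoid $\mathcal E$ with semi-axes $\sqrt{\tau_j/\la}>1$.

Choose a maximal $2$-separated set $f_1,\dots,f_J$ in $\mathcal E$. The open unit balls around these points are disjoint and lie in $2\mathcal E$. Hence
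\[
\log J\le\sum_{\tau_j>\la}\log\big(2\sqrt{\tau_j/\la}\big)\le\sum_j\log(1+\tau_j/\la)=\int_\la^\infty\N(t)\frac{dt}t\le\frac{\mathcal C_0}\beta\la^{-\beta}.
\]
If $\|f\|_K\le1$, some $f_j$ satisfies $\|\Pi f-f_j\|_\rho^2\le4\la$. Moreover $\|f-\Pi f\|_\rho^2\le\la$ and $\|f-f_j\|_K\le2$. By orthogonality, $\|f-f_j\|_\la^2\le9\la$.
\end{proof}

\begin{lem}\label{dev}
Let $W=\sup_{f\in\HK}\big[(\PP-\PP_n)g_f-\frac14R(f)^2\big]_+$. Then $\|W\|_{L^\nu}\les\la^{2r}$ for every $\nu\ge1$.
\end{lem}
\begin{proof}
Fix $s>0$. By Lemma \ref{cover}, $\{R(f)\le s\}$ is the union of at most $J$ nonempty sets
\[
\mathcal F_j=\{f:R(f)\le s,\ \|f-f_j\|_\la\le3s\}.
\]
On $\mathcal F_j$ we have $|g_f|\les1$ and $\PP g_f^2\les s^2$. The corresponding class of functions $g_f$ is separable because $\HK$ is. Since $g_f$ is a $4C_VM$-Lipschitz function of $f(\hat u)$, the contraction principle bounds the Rademacher average in \eqref{tal} by $4C_VM$ times
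\[
\E\sup_{f\in\mathcal F_j}\frac1n\sum_i\varsigma_i(f-f_j)(\hat u_i)\le3s\,\E\Big\|\frac1n\sum_i\varsigma_iA^{-\frac12}K_{\hat u_i}\Big\|_K\les s\sqrt{\frac{\la^{-\beta}}n}.
\]
Subtracting the fixed function $f_j$ does not change the expectation, and the last step uses Lemma \ref{two}. Apply \eqref{tal} to each $\mathcal F_j$ with $t+\log J$ in place of $t$. With probability at least $1-e^{-t}$,
\begin{equation}\label{shell}
\sup_{R(f)\le s}(\PP-\PP_n)g_f\les s\sqrt{\frac{\la^{-\beta}+t}n}+\frac{\la^{-\beta}+t}n .
\end{equation}

Put $s_0^2=(\la^{-\beta}+t)/n$, and use \eqref{shell} with $(2^js_0,t+j)$ in place of $(s,t)$ for every $j\ge1$. The total failure probability is at most $e^{-t}$. Given $f$, take the least $j\ge1$ with $R(f)\le2^js_0$, so that $4^js_0^2\le4R(f)^2+4s_0^2$. Then
\[
(\PP-\PP_n)g_f\le C\big(2^j\sqrt{1+j}+1+j\big)s_0^2\le\Big(\frac{4^j}{16}+C'\Big)s_0^2\le\frac{R(f)^2}4+(C'+1)s_0^2 .
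\]
Thus $W\les(\la^{-\beta}+t)/n$ with probability at least $1-e^{-t}$. Integrate this tail bound and use \eqref{st}.
\end{proof}

\begin{pro}\label{p1}
We have $\E R(\hat f)^2\les\la^{2\bar r}$. If $r\ge1/2$, then also $\E\|\hat f\|_K^{\nu}\les1$ for every $\nu\ge1$.
\end{pro}
\begin{proof}
Write $g_f=\Gamma(-\ve,a_f)-2\ve a_f$, and note that $\PP(\ve a_f)=\E[\ve\,\pi f(\hat u)]$. Lemmas \ref{two} and \ref{loss} and \eqref{st} show that, for every $f\in\HK$,
\[
\PP g_f+\la\|f\|_K^2\ge R(f)^2-C\la^rR(f)\ge\tfrac12R(f)^2-C'\la^{2r}.
\]
Let $g^*=l_\sigma(f_\la(\hat u)-y)-l_\sigma(\ve)=\Gamma(-\ve,a_\la)-2\ve a_\la$. Truncation does not increase the loss, and $\hat f$ is a global minimizer. Therefore $\PP_ng_{\hat f}+\la\|\hat f\|_K^2\le\PP_ng^*+\la\|f_\la\|_K^2$. Together with the definition of $W$, this gives
\begin{equation}\label{basic}
\tfrac14R(\hat f)^2\le W+C'\la^{2r}+\PP_ng^*+\la\|f_\la\|_K^2 .
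\end{equation}
By Lemmas \ref{two} and \ref{loss} and \eqref{app},
\[
\PP g^*\les\PP a_\la^2+\sigma^{-4p}+\la^{r+\frac12}\|f_\la\|_K\les\la^{2\bar r}.
\]
Taking expectations in \eqref{basic} proves the first claim.

Let $r\ge1/2$. Then $\|f_\la\|_\infty\les1$, so $|g^*|\les|a_\la|\les1$ and $\PP(g^*)^2\les\la$. Since $1/n\le\la^{2r+\beta}\le\la$, inequality \eqref{ros} gives $\|(\PP_n-\PP)g^*\|_{L^\nu}\les\la$. Hence \eqref{basic} and Lemma \ref{dev} yield $\|R(\hat f)^2\|_{L^\nu}\les\la$ for every $\nu$. The second claim follows from $\la\|\hat f\|_K^2\le R(\hat f)^2$.
\end{proof}

\subsection{Second-stage estimates and a general error bound}
\begin{pro}\label{p2}
Suppose also that $n\la^{1+\beta}\ge1$, which is automatic when $r\ge1/2$. Then
\[
\E\|\hat f-f_\rho\|_\rho\les\la^r+\la^{\bar r-\frac12}\Big(b+\frac{\delta^2}{\sqrt\la}\Big)+\sigma^{-2p}\Big(\E(1+\|\hat f\|_K)^{4p+2}\Big)^{\frac12}.
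\]
\end{pro}
\begin{proof}
Put $\xi=(y-f_\la(\hat u))K_{\hat u}=(\ve-a_\la)K_{\hat u}$ and $\Omega=\|A^{1/2}(\la I+L_{K,\hat D})^{-1/2}\|$. By \eqref{foc},
\[
(\la I+L_{K,\hat D})(\hat f-f_\la)=\PP_n\xi-\la f_\la-\hat S_D^T\mathbf e .
\]
The operator $(\la I+\hat S_D^T\hat S_D)^{-1/2}\hat S_D^T$ has norm at most one for the normalized inner product on $\mathbb R^n$. Consequently,
\begin{equation}\label{dec}
\|\hat f-f_\la\|_\la\le\Omega^2\|A^{-\frac12}(\PP_n-\PP)\xi\|_K+\Omega^2\|A^{-\frac12}(\PP\xi-\la f_\la)\|_K+\Omega\max_i|e_i| .
\end{equation}

\emph{The factor $\Omega$.} The Hilbert--Schmidt norm of $A^{-1/2}(K_{\hat u}\otimes K_{\hat u})$ is at most $\kappa\|A^{-1/2}K_{\hat u}\|_K\le\kappa^2/\sqrt\la$. By \eqref{ros} and Lemma \ref{two}, the variable $\DD=\|A^{-1/2}(L_{K,\hat D}-\hat L_K)\|$ satisfies
\[
\|\DD\|_{L^\nu}\les\sqrt{\la^{-\beta}/n}+1/(n\sqrt\la)\les\sqrt\la .
\]
Lemma \ref{inv}, with $T=L_{K,\hat D}$ and $\bar T=\hat L_K$, gives $\|\Omega\|_{L^\nu}\les1$.

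\emph{The fluctuation.} By Lemma \ref{two} and \eqref{app},
\[
\E\|A^{-\frac12}(\PP_n-\PP)\xi\|_K^2\les\frac{\la^{-\beta}+\la^{2\bar r-1}}n\les\la^{2r}.
\]
The last step uses \eqref{st}, together with $n\la\ge1$ when $r<1/2$.

\emph{The mean.} We have $\la f_\la=\E[(f_\rho-f_\la)(u)K_u]$. Expanding $K_{\hat u}=K_u+\Delta$ gives, for $h\in\HK$,
\begin{align*}
\ip{\PP\xi-\la f_\la}{h}={}&\E[\ve h(\hat u)]+\E\big[(f_\rho-f_\la)(u)\ip h\Delta\big]\\
&-\E\big[\ip{f_\la}\Delta h(u)\big]-\E\big[\ip{f_\la}\Delta\ip h\Delta\big].
\end{align*}
Each of the first two terms is $\les\la^{r+1/2}\|h\|_K$ in absolute value. After conditioning on $x$, the third is at most $b\|f_\la\|_K\|h\|_\rho$. The fourth is at most $\delta^2\|f_\la\|_K\|h\|_K$. Taking the supremum over $\|h\|_\la\le1$, we obtain
\[
\|A^{-\frac12}(\PP\xi-\la f_\la)\|_K\les\la^r+\|f_\la\|_K\big(b+\delta^2/\sqrt\la\big).
\]
Insert these estimates and the bound \eqref{foc} on $e_i$ into \eqref{dec}. The Cauchy--Schwarz inequality and \eqref{app} complete the proof.
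\end{proof}

\section{Proofs of main results}
The first two subsections prove Theorem \ref{main} and Corollary \ref{cor1}. Both use
\begin{equation}\label{lam}
\la_*^r\le n^{-\frac r{2r+\beta}}+d^{-\alpha r}+\sigma^{-2p}+(\eta^2d^{-\alpha})^{\frac r{2r+1}}.
\end{equation}

\subsection{Learning rates for $r\in(0,1/2)$}\label{low}
For every $f\in\HK$, \eqref{del} and \eqref{st} give
\[
\|\pi f-f_\rho\|_\rho\le(\PP a_f^2)^{1/2}+\delta\|f\|_K\les R(f).
\]
By Proposition \ref{p1}, $\E\|\pi\hat f-f_\rho\|_\rho\les\la^r$. Now take $\la=\la_*$ and use \eqref{lam}.\qed

We also record a bound without truncation. Comparison with $f=0$ in \eqref{alg} gives $\la\|\hat f\|_K^2\le C_VM^2$. So for $\max\{\la_*,n^{-1/(1+\beta)}\}\le\la\le1$, Proposition \ref{p2} yields
\[
\E\|\hat f-f_\rho\|_\rho\les\la^r+\sigma^{-2p}\la^{-(p+\frac12)}.
\]
The corresponding power in \cite{yhz} is $\la^{-(p+1)}$. When $\eta=0$, the choice $\la=n^{-1/(1+\beta)}$ made there now needs only $d\ge n^{1/(\alpha(1+\beta))}$, the square root of the bag size in \cite{yhz}.

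\subsection{Learning rates for $r\in[1/2,1]$}
Propositions \ref{p1} and \ref{p2} give, for $\la_*\le\la\le1$,
\begin{equation}\label{gen}
\E\|\hat f-f_\rho\|_\rho\les\la^r+b+\delta^2/\sqrt\la+\sigma^{-2p}.
\end{equation}
By \eqref{del} and \eqref{st}, $b+\delta^2/\sqrt\la\les\delta\les d^{-\alpha/2}$. Since $d^{-\alpha r}\le d^{-\alpha/2}$, inequality \eqref{lam} finishes the proof of Theorem \ref{main}. Under \eqref{thr} with $\eta=0$, we have $\la_*=n^{-1/(2r+\beta)}$ and the first term of \eqref{rate} dominates. This proves Corollary \ref{cor1}.\qed

\subsection{Proof of Theorem \ref{lower}}
In (a) and (b), we take $y\in\{-1,1\}$ with $\E[y|x]=f_\rho(\mu_x)$. Capacity is checked with the inequality $\tau/(\tau+\la)\le(\tau/\la)^\beta$.

\medskip
\emph{(a)} Put $\tau=n^{-1/(2r+\beta)}$, $J=\lfloor\tau^{-\beta}\rfloor\ge\tau^{-\beta}/2$ and $a=\tau^r/4$. Let $\bar X=\{1,\dots,J\}$, $k(v,v')=\mathbf 1_{v=v'}$ and $K(u,u')=J\tau\langle u,u'\rangle_H$. This triple is admissible, since $J\tau\le1$ and $X_\mu$ has diameter at most $\sqrt2$.

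Let $x$ be a uniformly chosen Dirac mass. Then $L_K=\tau I$ on the $J$-dimensional space $L^2_{\rho_{X_\mu}}$. Each of the $2^J$ regression functions with values $\pm a$ therefore defines a member of $\mathcal P$. If two of them differ in one sign, the Kullback--Leibler divergence between the laws of $\hat D$ is
\[
\frac nJ\,a\log\frac{1+a}{1-a}\le\frac{3na^2}J\le\frac38 .
\]
By Assouad's lemma \cite[Theorem 2.12]{tsy}, for every estimator there is a sign pattern for which the fraction $\varphi$ of wrongly estimated signs has $\E\varphi\ge c$. The error is at least $a\sqrt\varphi\ge a\varphi$.

\medskip
\emph{(b)} Mixtures of measures need not be identifiable from bags of a fixed size \cite{vs}. We need an example in which the mixtures are also well separated in $H$. We obtain it from the polynomial construction of Shamir's secret sharing scheme \cite{shamir}.

\emph{The space.} Let $\bar X$ be the one-point compactification of the disjoint union of the planes $\mathbb F_q^2$, $q=2,4,8,\dots$. Put $w_q=\omega_{\lceil q/4\rceil}$. Set $k(v,v)=w_q$ for $v\in\mathbb F_q^2$, and $k=0$ at all other pairs. The kernel $k$ is continuous because $w_q\to0$. It is characteristic because $\mu_x(v)=w_q\,x(\{v\})$ for $v\in\mathbb F_q^2$.

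For $j\in\{0,1\}$, let $\mathcal Q_{q,j}$ be the set of polynomials over $\mathbb F_q$ of the form $jt^{q/2}+(\text{lower order terms})$. Let $x_Q$ be the uniform distribution on the graph of $Q$, and $U_{q,j}=\{\mu_{x_Q}:Q\in\mathcal Q_{q,j}\}$.

Polynomials $Q\in\mathcal Q_{q,0}$ and $Q'\in\mathcal Q_{q,1}$ agree at no more than $q/2$ points, so $\|\mu_{x_Q}-\mu_{x_{Q'}}\|_H^2\ge w_q/q$. Also $\|\mu_{x_Q}\|_H^2=w_q/q$, and embeddings from different planes are orthogonal. Thus $U_{q,j}$ is at distance at least $(w_q/q)^{1/2}$ from every other $U_{q',j'}$. Define
\[
\epsilon_q=(w_q/q)^{\alpha/2},\qquad \psi_j(u)=\sup_q\big(\epsilon_q-\mathrm{dist}(u,U_{q,j})^\alpha\big)_+ .
\]
Then $0\le\psi_j\le1$, and $\psi_j$ is $\alpha$-H\"older with constant one. It equals $\epsilon_q$ on $U_{q,j}$ and vanishes on $U_{q,1-j}$. Take
\[
K(u,u')=\phi(u)\phi(u'),\qquad \phi=\begin{cases}\psi_1-\psi_0,& r\le1/2,\\ 1+\psi_1,& r>1/2.\end{cases}
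\]
The triple is admissible. For any marginal, $L_K$ has rank at most one and $L_K\phi=\|\phi\|_\rho^2\phi$ with $\|\phi\|_\rho^2\le4$. So the capacity condition holds.

\emph{Indistinguishability.} Given $d$, choose $q$ with $2d\le q<4d$, and put $\epsilon=\epsilon_q\ge(\omega_d/(4d))^{\alpha/2}$. Draw $j\sim\mathrm{Bernoulli}(\theta)$, then $Q$ uniformly from $\mathcal Q_{q,j}$, and let $x=x_Q$. By Lagrange interpolation, given $j$, the values of $Q$ at any $q/2$ distinct points are independent and uniform. A bag shows at most $d\le q/2$ values, so it is independent of $j$. If $f_\rho$ is a multiple of $\phi$, the law of $y$ given $x$ depends only on $j$. Then $y$ is independent of the bag, and \emph{the law of $\hat D$ depends only on $\E y$}.

\emph{The case $r\le1/2$.} Take $\theta=1/2$. Then $\phi=\pm\epsilon$ on the support and $L_K\phi=\epsilon^2\phi$. The two functions $\pm\epsilon^{2r-1}\phi=L_K^r(\pm\phi/\epsilon)$ define members of $\mathcal P$ with $\E y=0$. They are at distance $2\epsilon^{2r}$, so $\mathfrak R_{n,d}\ge\epsilon^{2r}$.

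\emph{The case $r>1/2$.} For $\theta\in\{1/4,3/4\}$, take the regression function $f^{(\theta)}=\phi/(2+2\theta\epsilon)$, which has values in $[0,1]$. The eigenvalue $\|\phi\|_\rho^2$ is at least one, so both models belong to $\mathcal P$. Both have $\E y=1/2$, whereas pointwise
\[
f^{(1/4)}-f^{(3/4)}\ge\frac{\epsilon}{4(1+\epsilon/4)(1+3\epsilon/4)}\ge\frac\epsilon9 .
\]
Each of the two marginals dominates one half of the marginal with $\theta=1/2$. The triangle inequality for that marginal gives $\mathfrak R_{n,d}\ge\epsilon/(18\sqrt2)$.

\medskip
\emph{(c)} Let $x$ be deterministic and $y\sim\mathrm{Bernoulli}(\theta)$, so that $f_\rho=\theta$. The space $\HK$ consists of the constants. The minimizer is a constant $z\in[0,1]$, since moving a constant to the nearest point of $[0,1]$ does not increase the loss and reduces the penalty. In particular $\bar f=z$.

Uniformly in $t\in[0,1]$, we have $\frac12l_\sigma'(t)=t-a_V\sigma^{-2p}t^{2p+1}+o(\sigma^{-2p})$ as $\sigma\to\infty$. With $\bar y=\frac1n\sum_iy_i$, the first-order condition becomes
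\[
\bar y-z=\la z+\sigma^{-2p}\big(a_VF(\bar y,z)+o(1)\big),\qquad F(s,z)=s(1-z)^{2p+1}-(1-s)z^{2p+1},
\]
where $o(1)$ is uniform in $n$, $\la$ and the data. The value $F(\theta,\theta)=\theta(1-\theta)[(1-\theta)^{2p}-\theta^{2p}]$ has opposite signs at $\theta=1/4$ and $\theta=3/4$. Choose the one with $a_VF(\theta,\theta)>0$.

The function $F$ is affine in $s$ and $(2p+1)$-Lipschitz in $z$, so $|\E F(\bar y,z)-F(\theta,\theta)|\le(2p+1)\E|z-\theta|$. Taking expectations and dropping $\la z\ge0$, we get
\[
\big(1+(2p+1)|a_V|\sigma^{-2p}\big)\E|z-\theta|\ge\sigma^{-2p}\big(a_VF(\theta,\theta)-o(1)\big).
\]
This proves (c).\qed

\subsection{Proof of Theorem \ref{smooth}}
\emph{(a)} Since $\E[\hat u|x]=u$ and $X_\mu$ is convex, Taylor's formula gives
\[
\|\E[\Delta|x]\|_K\le\tfrac L2\,\E[\|\hat u-u\|_H^2|x]\les d^{-1}.
\]
Hence $b+\delta^2/\sqrt\la\les1/(d\sqrt\la)\le\la^r$. The claim follows from \eqref{gen} and \eqref{lam} with $\alpha=1$, because $r\ge2r/(2r+1)$.

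\medskip
\emph{(b)} Here we do not assume $\la\ge\la_*$. Let $\Psi,\Psi'$ be generic copies of $\Psi_i,\Psi_i'$. Given $x$, the variables $y,\Psi,\Psi'$ are independent. Given $x$ and $v_0$, the mean of $\Psi$ is the Taylor polynomial of $\Phi$ of degree $m-1$ at $v_0$, evaluated at $u$. By \eqref{ros}, $\E[\|v_j-u\|_H^\nu|x]\les d^{-\nu/2}$. Since $X_\mu$ is bounded, it follows that $\Psi$ and $\bar\Psi=\E[\Psi|x]$ satisfy
\[
\|\Psi\|_K\les1,\qquad \E[\|\Psi-K_u\|_K^2|x]\les d^{-1},\qquad \|\bar\Psi-K_u\|_K\les d^{-m/2}\le\sqrt\la .
\]
Therefore the positive operator $\bar S=\E S=\E[\bar\Psi\otimes\bar\Psi]$ satisfies $\ip h{(\la I+\bar S)h}\asymp\|h\|_\la^2$. By the choice of $\la$,
\begin{equation}\label{var}
\frac1n\E\|A^{-\frac12}\Psi\|_K^2\les\frac{\la^{-\beta}}n+\frac1{nd\la}\les\la^{2r},\qquad \frac1n\|A^{-\frac12}\Psi\|_K\les\frac1{n\sqrt\la}\le\la^r .
\end{equation}

Apply \eqref{ros} in the Hilbert--Schmidt norm. It shows that $\DD=\|A^{-1/2}(S-\bar S)\|$ has $\|\DD\|_{L^\nu}\les\la^r\le\sqrt\la$. By Lemma \ref{inv}, $\Omega=\|A^{1/2}(\la I+S_+)^{-1/2}\|$ has $L^\nu$ norm $\les1$, and $\la^{-1/2}\|S_-\|$ has $L^\nu$ norm $\les\la^r$, for every $\nu$.

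As $r\in[1/2,1]$, we may write $f_\rho=L_K^{r-1/2}h_\rho$ in $\HK$ with $\|h_\rho\|_K\le\|g_\rho\|_\rho$. Thus $\|f_\rho\|_K\les1$ and $\la\|A^{-1/2}f_\rho\|_K\les\la^r$. Put $\Xi=\frac1n\sum_iy_i\Psi_i-Sf_\rho$. From \eqref{corr},
\[
(\la I+S_+)(\tilde f-f_\rho)=\Xi-\la f_\rho-S_-f_\rho ,
\]
and so
\[
\|\tilde f-f_\rho\|_\rho\les\Omega^2\big(\|A^{-\frac12}\Xi\|_K+\la^r\big)+\Omega\la^{-\frac12}\|S_-\| .
\]
The vector $\Xi$ is an average of i.i.d.\ combinations of $\Psi_i$ and $\Psi_i'$ with bounded coefficients. Hence \eqref{var} gives $\E\|A^{-1/2}(\Xi-\E\Xi)\|_K^2\les\la^{2r}$. Since $\eta=0$, we have $\E\Xi=\E[\ip{f_\rho}{K_u-\bar\Psi}\bar\Psi]$, so
\[
|\ip{\E\Xi}h|\les d^{-m/2}\ip h{\bar Sh}^{1/2}\les d^{-m/2}\|h\|_\la .
\]
That is, $\|A^{-1/2}\E\Xi\|_K\les d^{-m/2}$. By the Cauchy--Schwarz inequality, $\E\|\tilde f-f_\rho\|_\rho\les\la^r+d^{-m/2}$. This proves (b), because $d^{-mr}\le d^{-m/2}$.

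\medskip
\emph{(c)} Choose $v,v'\in\bar X$ with $\varrho=\|k(\cdot,v)-k(\cdot,v')\|_H>0$. For $0<t\le1/4$, let $x_\pm$ put mass $\frac12\pm t$ at $v$ and the remaining mass at $v'$. Let $x$ be uniform on $\{x_+,x_-\}$. Then $L_K$ has two eigenvalues, both at most one, so the capacity condition holds. The function $\phi(\mu_{x_\pm})=\pm1$ is an eigenfunction with eigenvalue
\[
\tau=\tfrac12\big(1-e^{-4\gamma\varrho^2t^2}\big)\asymp t^2 .
\]
With $y\in\{-1,1\}$, the regression functions $0$ and $\tau^r\phi$ define two members of $\mathcal P$ at distance $\tau^r$.

Let $\Lambda_\pm$ be the law of a bag from $x_\pm$. In the two models, one bag and its response have probability mass functions $\frac14(\Lambda_++\Lambda_-)$ and $\frac14(\Lambda_++\Lambda_-)+\frac14y\tau^r(\Lambda_+-\Lambda_-)$. Summing over all bags, the $\chi^2$ divergence of the second from the first is
\[
\frac{\tau^{2r}}2\sum\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_++\Lambda_-}\le\tau^{2r}\sum\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2=2\tau^{2r}\big(1-(1-4t^2)^{d/2}\big)\le8d\,t^2\tau^{2r}.
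\]
Take $t=c_0(nd)^{-1/(4r+2)}$ with $c_0$ small. The Kullback--Leibler divergence between the laws of $\hat D$ is then at most $8nd\,t^2\tau^{2r}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound gives $\mathfrak R_{n,d}\ge\tau^r/4\ge c(nd)^{-r/(2r+1)}$.\qed

\subsection{Proof of Corollary \ref{cor2}}
The condition on $d_n$ is equivalent to $(nd_n)^{-r/(2r+1)}=O(n^{-r/(2r+\beta)})$. Necessity therefore follows from Theorem \ref{smooth}(c). For sufficiency, fix an integer $m\ge2/(1-\beta)$. Then $d_n\ge2m$ for large $n$ and $d_n^{-m/2}=O(n^{-r/(2r+\beta)})$, so Theorem \ref{smooth}(b) gives the rate.\qed

\end{document}
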